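# Emulating a Perfect Generator for Conditional Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional randomization test (CRT) works with any statistic, but it needs exact samples of $X$ given $Z$. With a learned generator, the standard guarantee for arbitrary statistics requires error $o(n^{-1/2})$ on $n$ test samples. For a model class of description length $D$, this costs about $nD$ unlabeled samples. We prove that the accuracy of the generator need not improve with $n$ at all. Suppose the plausible generators form a set whose entropy integral is below a small constant. Then, for every statistic, the law of the oracle CRT $p$-value can be reproduced to any fixed accuracy from $(1+\delta)n$ labeled and $O(n)$ unlabeled samples. This holds uniformly over nulls and alternatives, with no model for $Y$. For classes of $2^D$ generators, the optimal total sample size is of order $n+\min\{\kappa D^2,nD\}$, where $\kappa$ measures how unevenly model errors are spread over $Z$. Generating the oracle's samples themselves can require order $nD$ even when $\kappa=2$. The results concern sample size, and no efficient algorithm is claimed.

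## 1 Introduction

Conditional independence (CI) testing asks whether $X\perp\!\!\!\perp Y\mid Z$. For continuous $Z$, no test is both valid and powerful without assumptions [2]. The CRT [3] assumes a *perfect generator*, that is, an exact sampler of $X$ given $Z$. In return, it allows any statistic and any distribution of $Y$.

In practice the generator is learned. Ren et al. [1] fit it by conditional score matching and add a goodness-of-fit (GOF) stage to check that it is accurate enough. Their Type I error bound sums the generator's errors over the $n$ test points, and their proof lets the training size grow with $n$ fixed. This accumulation is real: Berrett et al. [4] show that the total variation error of the whole synthetic sample governs the plug-in CRT for worst-case statistics. A squared Hellinger error of order $D/N$ then calls for $N\gg nD$ training samples.

The GOF stage therefore raises a basic question. *How well must the generator be known before everything a perfect generator offers becomes attainable?* We show that an error of order $D^{-1/2}$ is enough, whatever the value of $n$. The test that achieves this reproduces the distribution of the oracle's output without reproducing its synthetic samples.

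**Contributions.**

- We prove an emulation theorem for every statistic and every model class. It preserves both Type I error and power (Theorem 1).
- For regular score models, we show that a parameter error independent of $n$ suffices (Theorem 2).
- For finite classes, we determine the worst-case total sample size up to constants (Theorems 3 and 4).
- We show that better generator training cannot achieve this rate (Proposition 5).

**Outline.** Sec. 2 reviews earlier work and Sec. 3 fixes notation. Sec. 4 describes the method, Sec. 5 gives its guarantees, and Sec. 6 gives lower bounds. Sec. 7 concludes. Complete proofs are in the Appendix.

## 2 Related Work

### 2.1 Conditional Independence Testing

**Plug-in generators.** GANs [5], diffusion models [6] and score models [1] have all been inserted into the CRT. Recent work improves the fit with external data [7, 8]. For arbitrary statistics, the plug-in rule remains subject to the obstruction in [4], which is the closest earlier result.

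**Doubly robust tests.** The methods in [2, 9, 10, 11] tolerate slower rates by also fitting a model for $Y$ and using particular statistics. The Maxway CRT [12] allows more general statistics, but relies on a learned low-dimensional summary of the effect of $Z$ on $Y$.

**Conditioning and calibration.** One can condition on a sufficient statistic [13], or on an approximately sufficient one in a regular parametric model [14]. This gives validity but changes the randomization distribution. Pan et al. [15] calibrate a given test empirically.

Our guarantee needs neither a model for $Y$ nor a sufficient statistic, and it covers the entire power function of the oracle.

### 2.2 Comparison of Experiments

The proof uses several known ideas. The duality step is the standard criterion for comparing experiments on problems with finitely many decisions [16]. Exchanging one observation at a time follows the tensorization argument for less noisy channels [17]. Contraction by the Hellinger diameter appears in [18], and chaining of mutual information in [19]. Adding a random number of observations is the pinning device of [20, 21]. Sample amplification [22] is an earlier example of imitating samples without learning their law. Our lower bound is related to the mixture constructions in [23, 24].

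The new step is Lemma B.3: a perfect copy at an *observed* confounder is worth almost no more than an unlabeled sample at a *fresh* one.

## 3 Preliminaries

All spaces are standard Borel, and all laws have densities with respect to fixed $\sigma$-finite measures. A *kernel* $P$ is a conditional density $p(x|z)$. Let $R$ be the law of $(X,Y,Z)$, let $\mu$ be its $Z$-marginal, and let $P^*$ be its kernel of $X$ given $Z$. A *labeled* sample is a draw of $(X,Y,Z)$. An *unlabeled* sample is an independent draw of $(X,Z)$.

An **oracle procedure** $\varphi$ receives $n$ labeled samples and, for each $i$, independent copies $X_i^{(1)},\dots,X_i^{(B)}\sim P^*(\cdot|Z_i)$. It returns one of $K$ values and may be randomized. The main example, with $K=B+1$, is the CRT $p$-value of an arbitrary statistic $T$:

$$
p_{\rm orc}=\frac{1+\sum_{b=1}^B\mathbf 1\{T(\mathbf X^{(b)},\mathbf Y,\mathbf Z)\ge T(\mathbf X,\mathbf Y,\mathbf Z)\}}{1+B}.
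$$

Under $\mathcal H_0:X\perp\!\!\!\perp Y\mid Z$, it satisfies $\mathbb P(p_{\rm orc}\le\alpha)\le\alpha$ for all $\alpha$ [3].

Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $d(P,P')=\sup_zH(P(\cdot|z),P'(\cdot|z))$. For a nonempty set $\mathcal C$ of kernels, let $\mathcal N(u)$ be the least number of sets of $d$-diameter at most $u$ that cover it. Define

$$
\gamma(\mathcal C)=\int_0^\infty\sqrt{\log\mathcal N(u)}\,du,\qquad
h(R,\mathcal C)^2=\inf_{P\in\mathcal C}\mathbb E_\mu H^2\big(P^*(\cdot|Z),P(\cdot|Z)\big).
$$

Thus $\gamma$ measures the size of $\mathcal C$, and $h$ measures how far it is from containing the truth. For finite sets, $\gamma(\mathcal C)\le\operatorname{diam}(\mathcal C)\sqrt{\log|\mathcal C|}$.

## 4 Methodology

We retain the three stages of [1], but change what the last two do. Fix $\delta\in(0,1)$ and put $m=\lfloor(1+\delta)n\rfloor$.

### 4.1 Generative Modeling

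Fit a generator on $N_0$ unlabeled samples, for instance by score matching or maximum likelihood.

### 4.2 Goodness-of-Fit Testing

This stage returns a set $\mathcal C$ of generators that remain plausible after the fit. The set should contain the truth, or nearly so, and $\gamma(\mathcal C)$ should be a small constant. Appendix C gives two constructions. In each, $\mathcal C$ ranges over a finite list of possible sets.

### 4.3 Conditional Independence Testing

Choose a randomized rule $\psi$, acting on $m$ labeled and $Bm$ new unlabeled samples, whose output law is close to that of $p_{\rm orc}$ whenever the kernel lies in $\mathcal C$. Given $T$ and $\mathcal C$, this is a system of linear inequalities in $\psi$. Theorem 1 shows that the system is feasible.

**Algorithm 1 (emulated CRT).**

1. Fit a generator on $N_0$ unlabeled samples.
2. Form the plausible set $\mathcal C$.
3. Apply the rule $\psi$ from Theorem 1 to the remaining data, and return its output $\hat p$.

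## 5 Theoretical Results

**Theorem 1 (Emulation).** *For all $B,K\ge1$ and $\delta\in(0,1)$, there is $C=C(B,K,\delta)$ with the following property. For every $n$, every $\mathcal C$ and every oracle procedure $\varphi$, there is a rule $\psi$ using $m$ labeled and $Bm$ unlabeled samples such that, simultaneously for all laws $R$,*

$$
d_{\rm TV}\big(\operatorname{Law}_R\psi,\operatorname{Law}_R\varphi\big)\le\delta+C\gamma(\mathcal C)+2\sqrt{Bm}\,h(R,\mathcal C).\tag{1}
$$

When $P^*\in\mathcal C$, the last term vanishes and the bound is free of $n$. When $\mathcal C$ is a single generator, $\gamma=0$ and the familiar $\sqrt n$ accumulation returns.

*Sketch of proof.* By duality, it suffices to compare the two data sets in Bayesian guessing problems. We exchange copies for unlabeled samples one at a time. A copy gains from sharing its confounder with a labeled sample only to the extent that this sample is informative about the kernel or the quantity being guessed. The total amount of such information is bounded by entropy, independently of $n$. See Appendix B.

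**Remark (Type I error and power).** Suppose the laws of $\hat p$ and $p_{\rm orc}$ are within $\epsilon$ in total variation. Then their rejection probabilities differ by at most $\epsilon$ at every level, under nulls and alternatives alike. In particular, $\min\{1,\hat p+\epsilon\}$ is a valid finite-sample $p$-value.

We first apply Theorem 1 to score models.

**Assumption 1 (Regular score model).** The true kernel is $p(x|z;\theta^*)$, where $\theta^*$ lies in a compact set $\Theta\subset\mathbb R^{d_\Theta}$. Each $p=p(\cdot|z;\theta)$ is positive and $C^1$, and satisfies the log-Sobolev inequality $\mathrm{KL}(\nu\|p)\le C_{\rm LS}\mathbb E_\nu|\nabla\log(\nu/p)|^2$. For all $z,\theta,\theta'$, the scores $s=\nabla_x\log p$ satisfy

$$
\mathbb E_{X\sim p(\cdot|z;\theta)}|s(X,z;\theta)-s(X,z;\theta')|^2\le L^2|\theta-\theta'|^2.
$$

**Theorem 2 (Score models).** *Under Assumption 1, let $\hat\theta\in\Theta$ be any first-stage estimator. There is $c=c(B,\delta)>0$ such that, for every $n$ and every statistic, Algorithm 1 satisfies*

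$$
d_{\rm TV}(\operatorname{Law}\hat p,\operatorname{Law}p_{\rm orc})\le2\delta+\mathbb P\Big(|\hat\theta-\theta^*|>\frac{c}{L\sqrt{C_{\rm LS}d_\Theta}}\Big).
$$

Consistency of $\hat\theta$, which [1] establishes for sliced conditional score matching under its assumptions, is therefore enough. The first-stage sample size $N_0$ need not grow with $n$.

Next we count samples for unstructured classes.

**Assumption 2 (Finite class and spread).** The true kernel belongs to a known class $\mathcal P$ with $|\mathcal P|\le2^D$, where $D\ge1$. For a known $\kappa\ge1$ and all $P,P'\in\mathcal P$, the function $e(z)=H^2(P(\cdot|z),P'(\cdot|z))$ satisfies $\mu\{e>\kappa\,\mathbb E_\mu e\}\le n^{-2}$.

For example, consider Gaussian linear models with a common noise variance and a centered Gaussian design. The Gaussian tail bound gives $\kappa=O(\log n)$.

**Theorem 3 (Sample size).** *There is $C=C(B,\delta)$ such that, with $m$ labeled samples and*

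$$
N\ge Bm+C\min\{\kappa D^2,\ nD\}
$$

*unlabeled samples, Algorithm 1 satisfies $d_{\rm TV}(\operatorname{Law}\hat p,\operatorname{Law}p_{\rm orc})\le4\delta$ for every statistic and every $R$ obeying Assumption 2.*

*Sketch of proof.* Maximum likelihood has average squared Hellinger error $O(D/N_0)$. Outside a negligible set of confounders, the error is $O(\kappa D/N_0)$. This gives $\gamma^2=O(\kappa D^2/N_0)$. See Appendix C.

Discarding $Y$ turns a labeled sample into an unlabeled one. So when $\kappa D^2=O(n)$, a perfect generator saves at most a constant factor in sample size, for every statistic and every alternative in the class.

## 6 Performance Limits

The next result applies to all tests, including those with an arbitrary GOF stage.

**Theorem 4 (Matching lower bound).** *For each $B$ there is $c>0$ with the following property. Let $D$ be an integer, let $2\le\kappa\le cn$ and $\ell\ge n$, and suppose*

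$$
N+\ell\le c\min\{\kappa D^2n/\ell,\ nD\}.\tag{2}
$$

*Then there are $\mathcal P$ and $\mu$ satisfying Assumption 2, an alternative $R$ with marginal $\mu$ and kernel in $\mathcal P$, and a statistic such that:*

1. *Under $R$, the oracle on $n$ samples returns $p_{\rm orc}=1/(B+1)$ with probability at least $0.99$.*
2. *Any test using $\ell$ labeled and $N$ unlabeled samples, with level $\alpha$ over the nulls having marginal $\mu$ and kernel in $\mathcal P$, has power at most $\alpha+0.01$ at $R$.*

Taking $\ell=m\le2n$ shows that the total sample size $n+\min\{\kappa D^2,nD\}$ is optimal up to constants. The kernels in the construction are strongly log-concave with Lipschitz scores, so the sampling assumptions of [1] do not remove the obstruction.

**Proposition 5 (Generating copies is harder).** *There are absolute constants $c,C>0$ such that the following holds for integers $n\ge C$, $D\ge C\log n$ and $N\le cnD$. There are $\mathcal P$ and $\mu$ satisfying Assumption 2 with $\kappa=2$ for which no randomized map from $N$ unlabeled samples and $Z_1,\dots,Z_n$ produces accurate copies. For some $P^*\in\mathcal P$, the law of the resulting $(\tilde X_i,Z_i)_{i\le n}$ is at total variation distance at least $0.99$ from that of perfect copies.*

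For $D\asymp\sqrt n$, generating the copies thus takes order $n^{3/2}$ samples, while emulating the $p$-value takes $O(n)$. Both results are proved in Appendix D.

## 7 Conclusion and Future Work

The accuracy a generator needs is governed by the complexity of its model class and does not have to increase with the test sample size. At that accuracy, ordinary samples can replace a perfect generator for any statistic.

The rule $\psi$ comes from a minimax argument, and its constants are not optimized. It matches the oracle in distribution, not on each data set. Appendix D.3 shows that a general polynomial-time version would solve the decision version of learning parity with noise. Identifying score models that admit an efficient rule remains open.

## References

[1] Y. Ren, C. Jin, Y. Xia, L. Ke, L. Huang, H. Xue, H. Zhang, J. Guan, S. Zhou. Score-based generative modeling for conditional independence testing. *KDD*, 2025.

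[2] R. Shah, J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 2020.

[3] E. Candès, Y. Fan, L. Janson, J. Lv. Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *JRSS B*, 2018.

[4] T. Berrett, Y. Wang, R. Barber, R. Samworth. The conditional permutation test for independence while controlling for confounders. *JRSS B*, 2020.

[5] A. Bellot, M. van der Schaar. Conditional independence testing using generative adversarial networks. *NeurIPS*, 2019.

[6] Y. Yang et al. Conditional diffusion models based conditional independence testing. *AAAI*, 2025.

[7] Y. Zhang, Z. Chen, C. Leng. CRT\*: Conditional randomization testing with heterogeneous external and unlabeled data. arXiv:2607.17859.

[8] Y. Yang et al. Domain-adapted diffusion models for conditional independence testing. arXiv:2609.33490.

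[9] C. Shi, T. Xu, W. Bergsma, L. Li. Double generative adversarial networks for conditional independence testing. *JMLR*, 2021.

[10] Z. Niu, A. Chakraborty, O. Dukes, E. Katsevich. Reconciling model-X and doubly robust approaches to conditional independence testing. *Ann. Statist.*, 2024.

[11] Y. Zhang, L. Huang, Y. Yang, X. Shao. Doubly robust conditional independence testing with generative neural networks. arXiv:2407.17694.

[12] S. Li, M. Liu. Maxway CRT: Improving the robustness of the model-X inference. *JRSS B*, 2023.

[13] D. Huang, L. Janson. Relaxing the assumptions of knockoffs by conditioning. *Ann. Statist.*, 2020.

[14] R. Barber, L. Janson. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.*, 2022.

[15] M. Pan, A. de Mathelin, W. Tansey. Empirically calibrated conditional independence tests. arXiv:2602.21036.

[16] E. Torgersen. *Comparison of Statistical Experiments*. Cambridge University Press, 1991.

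[17] J. Körner, K. Marton. Comparison of two noisy channels. *Topics in Information Theory*, 1977.

[18] O. Ordentlich, Y. Polyanskiy. Strong data processing constant is achieved by binary inputs. *IEEE Trans. Inf. Theory*, 2022.

[19] A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

[20] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[21] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[22] B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. *ICML*, 2020.

[23] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart. Semiparametric minimax rates. *Electron. J. Statist.*, 2009.

[24] T. Cai, Z. Guo. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Statist.*, 2017.

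## Appendix A: Notation and Standard Facts

We write $I$ for mutual information, $|\cdot|$ for the Euclidean norm, and $\circ$ for the coordinatewise product. Square roots of vectors are taken coordinatewise.

We use $d_{\rm TV}\le H$, $H^2\le\mathrm{KL}$ and $4d_{\rm TV}^2\le\chi^2$. The divergence $H^2$ is jointly convex and is subadditive over product measures. By convexity, two mixtures of densities from a set of Hellinger diameter $\Delta$ are within distance $\Delta$.

## Appendix B: Proof of the Emulation Theorem

Constants $C$ in this section depend only on $(B,K,\delta)$ and may change between lines. We may assume $\gamma=\gamma(\mathcal C)\le1$, since otherwise (1) is trivial.

### B.1 The Bayesian setting

Let $\Omega$ consist of all pairs $\omega=(R,P)$ with $P\in\mathcal C$. Under $\omega$:

- labeled samples have law $R$;
- copies have law $P(\cdot|Z)$;
- unlabeled samples have $Z'\sim\mu$ and $X'\sim P(\cdot|Z')$.

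We do not require $P$ to be the kernel of $R$. Write $\mathcal O$ for the oracle's data, and $\mathcal D$ for $m$ labeled and $Bm$ unlabeled samples.

A *prior* is a finitely supported law of $(\omega,J)$, with $J\in\{0,\dots,K\}$. All data are independent of $J$ given $\omega$. On $\mathbb R^{K+1}$, define

$$
\Phi(p)=\eta\log\sum_{j=1}^Ke^{p_j/\eta}+\eta|p|^2,\qquad \eta=\frac{\delta}{K(1+\log K)}.
$$

This function is smooth with positive definite Hessian. On the probability simplex,

$$
\max_{j\ge1}p_j\le\Phi(p)\le\max_{j\ge1}p_j+\delta/K.\tag{3}
$$

The *value* of an observation $S$ is $V(S)=\mathbb E\,\Phi(\mathbb P(J=\cdot\mid S))\in[0,2]$. By Jensen's inequality, additional observations cannot decrease it. Independent randomness leaves it unchanged.

### B.2 Three lemmas

Let $\Delta=\operatorname{diam}\mathcal C$ and $\Delta_k=2^{-k}\Delta$. For each $l\ge1$, partition $\mathcal C$ into at most $\mathcal N(\Delta_l)$ sets of diameter at most $\Delta_l$. Let $\mathcal A_k$ be the common refinement of the first $k$ partitions, with $\mathcal A_0=\{\mathcal C\}$. Then

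$$
\sum_{k\ge1}\Delta_{k-1}\sqrt{\log|\mathcal A_k|}\le4\sum_{l\ge1}\Delta_l\sqrt{\log\mathcal N(\Delta_l)}\le8\gamma,\qquad \Delta\le2\gamma.\tag{4}
$$

The last inequality holds because $\mathcal N(u)\ge2$ for $u<\Delta$.

**Lemma B.1 (Mixtures).** *Let $\pi,\pi'$ be finitely supported laws on $\mathcal C$, inducing laws $\pi_k,\pi'_k$ on $\mathcal A_k$. Fix $z$, and let $f,f'$ be the corresponding mixtures of $p(\cdot|z)$. Then*

$$
H(f,f')\le3\sum_{k\ge1}\Delta_{k-1}H(\pi_k,\pi'_k).
$$

*Proof.* Put $\bar\pi=(\pi+\pi')/2$ and $\bar f=(f+f')/2$, and ignore cells of $\bar\pi$-mass zero. For a cell $A$, let $p_A$ be the $\bar\pi$-average of $p(\cdot|z)$ over $A$, and let $A^+$ be its parent cell.

For large $k$, all support points in any one cell have the same density. Telescoping therefore gives $f-f'=\sum_{k\ge1}g_k$, where

$$
g_k=\sum_{A\in\mathcal A_k}(\pi(A)-\pi'(A))(p_A-p_{A^+}).
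$$

We have $\sum_A\bar\pi(A)(\sqrt{p_A}+\sqrt{p_{A^+}})^2\le4\bar f$. By Cauchy–Schwarz,

$$
g_k^2\le4\bar f\sum_A\frac{(\pi(A)-\pi'(A))^2}{\bar\pi(A)}\big(\sqrt{p_A}-\sqrt{p_{A^+}}\big)^2.
$$

Now $H(p_A,p_{A^+})\le\Delta_{k-1}$, and $\sum_A(\pi(A)-\pi'(A))^2/\bar\pi(A)\le4H^2(\pi_k,\pi'_k)$. Hence

$$
\int g_k^2/\bar f\le16\Delta_{k-1}^2H^2(\pi_k,\pi'_k).
$$

Conclude by Minkowski's inequality and $H^2(f,f')\le\int(f-f')^2/(2\bar f)$. ∎

The next lemma writes the gain from an observation as a squared norm. Let $\mathbb S_+$ be the set of nonnegative unit vectors in $\mathbb R^{K+1}$.

**Lemma B.2 (Gain of one observation).** *There is a vector-valued function $F$ on $\mathbb S_+\times[0,\infty)^{K+1}$ satisfying*

$$
|F(v,a)-F(v,a')|\le C|v\circ(a-a')|,\tag{5}
$$

$$
|F(v,a)-F(v',a)|\le C|v-v'|\,(\max_ja_j-\min_ja_j).\tag{6}
$$

*Moreover, if $v_j^2=\mathbb P(J=j\mid S)$ and $f_j$ is the density of an observation $X_*$ given $(S,J=j)$, then*

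$$
V(S,X_*)-V(S)=\mathbb E\int\big|F\big(v,\sqrt{f(x)}\big)\big|^2dx.\tag{7}
$$

*Proof.* For vectors $w,v$, put $p=w\circ w$ and $q=v\circ v$. Define

$$
r(w,v)=\Big(\int_0^1(1-s)\nabla^2\Phi(q+s(p-q))\,ds\Big)^{1/2}(p-q).
$$

The matrix is positive definite, so $r$ is smooth. Also $r(v,v)=0$, and Taylor's formula gives

$$
|r(w,v)|^2=\Phi(p)-\Phi(q)-\nabla\Phi(q)\cdot(p-q).
$$

Set $\rho(u,v)=|u|\,r(u/|u|,v)$, with $\rho(0,v)=0$, and let $F(v,a)=\rho(v\circ a,v)$.

For $u=v\circ\sqrt{f(x)}$, the predictive density of $X_*$ is $|u|^2$ and the updated posterior of $J$ is $u\circ u/|u|^2$. The linear term in Taylor's formula has conditional mean zero. This proves (7).

The function $\rho$ is homogeneous of degree one in $u$ and smooth away from $u=0$. It is therefore $C$-Lipschitz in $u$ and $C|u|$-Lipschitz in $v\in\mathbb S_+$. This proves (5), and it also gives

$$
|F(v,a)-F(v',a)|\le C|v-v'|\max_ja_j.
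$$

This bound implies (6) when $\min_ja_j\le\frac12\max_ja_j$.

Otherwise, rescale so that $\max_ja_j=1$. The function $F$ extends smoothly to a neighborhood of $\mathbb S_+\times[\frac12,1]^{K+1}$, and $F(\cdot,\mathbf1)=0$ on $\mathbb S_+$. Integrate its mixed second derivative along the great-circle arc from $v$ to $v'$ and the segment from $\mathbf1$ to $a$. The result is at most $C|v-v'||a-\mathbf1|$, which gives (6). ∎

A sample of *type $b$* is a labeled sample together with $b$ copies.

**Lemma B.3 (One exchange).** *Let $U$ be a sample of type $b$ with confounder $Z$, and let $\tilde X$ be one further copy at $Z$. Let $(X',Z')$ be an unlabeled sample, and put $G=(U,X',Z')$. Let $G_1,G_2,\dots$ be replicas of $G$, and let $W_0$ be any other data. Assume that $(U,\tilde X)$, $(X',Z')$, $W_0$ and the replicas are independent given $\omega$.*

*Let $\tau$ be independent and uniform on $\{0,\dots,t-1\}$, and put $W=(W_0,\tau,G_1,\dots,G_\tau)$. Then, for every prior,*

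$$
V(W,U,\tilde X)\le V(W,U,X',Z')+C\gamma/t.
$$

*Proof.* **Step 1: information bounds.** Let $A_k$ be the cell of $\mathcal A_k$ containing the random kernel $P$. Given $\tau$, the observation $G$ has the same joint law with $(\omega,J,W)$ as $G_{\tau+1}$. Averaging over $\tau$, the chain rule and telescoping give

$$
I(A_k;G\mid W,J)\le\frac{\log|\mathcal A_k|}t,\quad
I(J;G\mid W)\le\frac{\log(K+1)}t,\quad
V(W,G)-V(W)\le\frac2t.\tag{8}
$$

**Step 2: a common reference.** Consider the two cases

$$
(S,Z_*,X_*)=(U,\ Z,\ \tilde X)\qquad\text{and}\qquad(S,Z_*,X_*)=((U,Z'),\ Z',\ X').
$$

Let $\Gamma_1$ and $\Gamma_2$ be the respective gains $V(W,S,X_*)-V(W,S)$.

In both cases, $Z_*$ is a function of $S$, and $S$ is a function of $G$. Given $(\omega,J,W,S)$, the variable $X_*$ has law $P(\cdot|Z_*)$. The law of $(\omega,J,W,Z_*)$ is also the same in both cases.

Define $v=\sqrt{\mathbb P(J=\cdot\mid W,S)}$ and $v^0=\sqrt{\mathbb P(J=\cdot\mid W)}$. Let $f_j$ be the density of $X_*$ given $(W,S,J=j)$, and let $f_j^0$ be its density given $(W,Z_*,J=j)$. Where $J=j$ has conditional probability zero, use one fixed kernel from $\mathcal C$. The quantity

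$$
\Gamma_0=\mathbb E\int\big|F\big(v^0,\sqrt{f^0(x)}\big)\big|^2dx
$$

is then the same in both cases.

**Step 3: comparison with the reference.** In either case, (7), (5), (6) and the triangle inequality yield

$$
\big|\sqrt{\Gamma_i}-\sqrt{\Gamma_0}\big|\le C\big(\mathbb EH^2(f_J,f_J^0)\big)^{1/2}+C\Delta\big(\mathbb E|v-v^0|^2\big)^{1/2}.\tag{9}
$$

For the second term we used

$$
\int\Big(\max_j\sqrt{f_j^0}-\min_j\sqrt{f_j^0}\Big)^2\le\sum_{j,j'}H^2(f_j^0,f_{j'}^0)\le(K+1)^2\Delta^2.
$$

The densities $f_J$ and $f_J^0$ are mixtures of $P(\cdot|Z_*)$ under two posteriors for $P$. Apply Lemma B.1, Minkowski's inequality and $H^2\le\mathrm{KL}$ to obtain

$$
\big(\mathbb EH^2(f_J,f_J^0)\big)^{1/2}\le3\sum_{k\ge1}\Delta_{k-1}\sqrt{I(A_k;S\mid W,J,Z_*)}\le\frac{24\gamma}{\sqrt t}.
$$

The last step uses $I(A_k;S\mid W,J,Z_*)\le I(A_k;G\mid W,J)$, followed by (8) and (4). Similarly,

$$
\mathbb E|v-v^0|^2\le I(J;S\mid W)\le\log(K+1)/t.
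$$

Since $\Delta\le2\gamma$, (9) gives $\sqrt{\Gamma_1}\le\sqrt{\Gamma_2}+C\gamma/\sqrt t$.

By (8), $\Gamma_2\le2/t$. Squaring and using $\gamma\le1$ gives $\Gamma_1\le\Gamma_2+C\gamma/t$. Add the inequality $V(W,U)\le V(W,U,Z')$ to finish. ∎

### B.3 Proof of Theorem 1

**Removing all copies.** Let $t=\lfloor\delta n/B\rfloor+1$. Suppose we hold $k\le2n$ samples of type $b+1$ and some unlabeled samples. Adjoin $(\tau,G_1,\dots,G_\tau)$, which cannot decrease the value. Apply Lemma B.3 to each of the $k$ samples in turn, placing the other samples in $W_0$.

The resulting data are a function of $\tau$, of $k+t-1$ samples of type $b$, and of the earlier unlabeled samples together with $k+t-1$ new ones. The loss in value is at most $Ck\gamma/t\le2CB\gamma/\delta$.

Do this for $b=B-1,\dots,0$, starting from $k=n$. The number of labeled samples never exceeds $n+B(t-1)\le m\le2n$, and at most $Bm$ unlabeled samples are used. Thus, for every prior,

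$$
V(\mathcal O)\le V(\mathcal D)+C\gamma.\tag{10}
$$

**Duality.** Label the outputs $1,\dots,K$ and fix a finite set $\Omega_0\subset\Omega$. Let $\varphi_\omega$ and $\psi_\omega$ denote the output laws under $\omega$. Then

$$
\max_{\omega\in\Omega_0}d_{\rm TV}(\varphi_\omega,\psi_\omega)=\max_{\pi,u}\sum_\omega\pi_\omega\langle u_\omega,\varphi_\omega-\psi_\omega\rangle,\tag{11}
$$

where $\pi$ ranges over laws on $\Omega_0$ and $u_\omega\in[0,1]^K$.

The arrays $(\pi_\omega u_\omega)_\omega$ form a compact convex set. The laws of $\mathcal D$ are dominated, so the randomized rules $\psi$ form a weak-* compact convex subset of $L^\infty$, on which each map $\psi\mapsto\psi_\omega$ is continuous. The minimax theorem therefore allows us to choose $\psi$ after $(\pi,u)$.

Given $(\pi,u)$, draw $\omega\sim\pi$. Set $\mathbb P(J=j\mid\omega)=u_\omega(j)/K$ for $j\ge1$, and let $J=0$ otherwise. The sum in (11) equals

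$$
K\big[\mathbb P(\varphi(\mathcal O)=J)-\mathbb P(\psi(\mathcal D)=J)\big].
$$

Let $\psi$ return the most probable $j\ge1$ given $\mathcal D$. By (3) and (10), this expression is at most

$$
K[V(\mathcal O)-V(\mathcal D)+\delta/K]\le\delta+C\gamma.
$$

Hence the weak-* closed sets $\{\psi:d_{\rm TV}(\varphi_\omega,\psi_\omega)\le\delta+C\gamma\}$ have the finite intersection property. By compactness, a single rule belongs to all of them.

**Kernels outside $\mathcal C$.** Given $R$, take any $P\in\mathcal C$, and let $h_P^2$ be its average squared Hellinger distance from $P^*$. Replace $P^*$ by $P$ in the copies and the unlabeled samples. This changes the laws of $\mathcal O$ and $\mathcal D$ by at most $\sqrt{Bn}\,h_P$ and $\sqrt{Bm}\,h_P$ in total variation. Taking the infimum over $P$ proves (1). ∎

## Appendix C: Proofs of the Sample Size Bounds

In both proofs, we apply Theorem 1 with $K=B+1$, conditionally on the first-stage data.

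**Proof of Theorem 2.** Put $\Lambda=L\sqrt{C_{\rm LS}}$ and $r=c/(\Lambda\sqrt{d_\Theta})$. Assumption 1 and $H^2\le\mathrm{KL}$ give $d(P_\theta,P_{\theta'})\le\Lambda|\theta-\theta'|$.

Round $\hat\theta$ to a nearest point $\tilde\theta$ of a fixed finite $r$-net of $\Theta$, and let

$$
\mathcal C=\{P_\theta:\theta\in\Theta,\ |\theta-\tilde\theta|\le2r\}.
$$

The volumetric covering bound gives $\mathcal N(u)\le(1+8\Lambda r/u)^{d_\Theta}$, and $\mathcal N(u)=1$ for $u\ge4\Lambda r$. Integrating, $\gamma\le6\Lambda r\sqrt{d_\Theta}=6c$.

Choose $c$ so that $C\gamma\le\delta$. If $|\hat\theta-\theta^*|\le r$, then $P^*\in\mathcal C$ and the right side of (1) is at most $2\delta$. ∎

**Proof of Theorem 3.** Let $Q$ maximize the conditional likelihood over $\mathcal P$ on $N_0=N-Bm$ samples. Suppose $P$ has average squared Hellinger distance $h_P^2$ from $P^*$. Markov's inequality for the square root of the likelihood ratio shows that the likelihood of $P$ reaches that of $P^*$ with probability at most $e^{-N_0h_P^2/2}$. By a union bound, with probability at least $1-\delta$,

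$$
h_Q^2\le\epsilon^2:=2(D+\log(1/\delta))/N_0.
$$

We work on this event.

If $N_0\ge CnD$, take $\mathcal C=\{Q\}$. Then $\gamma=0$ and $2\sqrt{Bm}\,\epsilon\le\delta$.

If $N_0\ge C\kappa D^2$, define for each $P\in\mathcal P$

$$
P^Q(\cdot|z)=\begin{cases}P(\cdot|z),&H^2(P(\cdot|z),Q(\cdot|z))\le\kappa\epsilon^2,\\Q(\cdot|z),&\text{otherwise},\end{cases}
$$

and take $\mathcal C=\{P^Q:P\in\mathcal P\}$. Then $\gamma\le2\epsilon\sqrt{\kappa D}$, so the second term of (1) is at most $\delta$.

Assumption 2, applied to $(P^*,Q)$, gives $h(R,\mathcal C)^2\le2n^{-2}$. The third term of (1) is therefore at most $4\sqrt{B/n}$, which is at most $\delta$ when $n\ge16B/\delta^2$. For smaller $n$, the first case applies after enlarging $C$.

Adding the failure probability $\delta$ completes the proof. ∎

## Appendix D: Proofs of the Performance Limits

Let $g$ be the standard normal density, and put $\sigma^2=\int g(x)\sin^2x\,dx\in(0.43,0.44)$. Let $Z=(Z^0,Z^1)$ have independent components, with $Z^0\sim\mathrm{Bernoulli}(q)$, $q=2/\kappa$, and $Z^1$ uniform on $\mathbb F_2^D$.

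For nonzero $\theta\in\mathbb F_2^D$, set $f_\theta(z)=z^0(-1)^{\theta\cdot z^1}$, and set $f_0=0$. For $\varepsilon\le1/4$, the class $\mathcal P$ consists of the kernels

$$
p_\theta(x|z)=g(x)\big(1+\varepsilon f_\theta(z)\sin x\big).
$$

They satisfy $5/9\le-\partial_x^2\log p_\theta\le13/9$. The squared Hellinger distance between two distinct members is constant on a set of probability at least $q/2$ and zero elsewhere. Thus Assumption 2 holds.

Put $M=2^D-1$, and choose $\lambda=\lambda(B)$ with $4(B+1)/(\lambda^2\sigma^8)\le0.01$.

### D.1 Proof of Theorem 4

Set

$$
\beta^2=\min\Big\{\frac1{16},\frac D{2q\ell}\Big\},\qquad\varepsilon=\frac\lambda{\beta\sqrt{qn}}.
$$

Then $\varepsilon^2=\lambda^2\max\{8\kappa/n,\ 2\ell/(nD)\}$. For small $c$, the hypotheses give

$$
\varepsilon\le\tfrac14,\qquad q\varepsilon^2(N+\ell)\le D/2,\qquad q\beta^2\ell\le D/2,\qquad D\ge1/c.\tag{12}
$$

For $\theta\ne0$, let the null $R_\theta$ have conditional density $p_\theta(x|z)\,g(y)(1+\beta f_\theta(z)\sin y)$. Let the alternative $R$ have conditional density

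$$
g(x)g(y)(1+\varepsilon\beta z^0\sin x\sin y).
$$

Its kernel of $X$ given $Z$ is $p_0\in\mathcal P$.

**Oracle power.** Take $T=\sum_iZ_i^0\sin X_i\sin Y_i$. Under $R$, its mean is $\lambda\sigma^4\sqrt{qn}$ and its variance is at most $qn$. On each set of copies, its mean is zero and its variance is at most $qn$. Apply Chebyshev's inequality at half the first mean. A union bound over the $B+1$ statistics proves the first claim.

**Power of any valid test.** The likelihood ratio of $R_\theta$ to $R$ on one labeled sample is

$$
1+f_\theta(z)\,\frac{\varepsilon\sin x+\beta\sin y}{1+\varepsilon\beta\sin x\sin y}.
$$

Under $R$, given any $z$ with $z^0=1$, the fraction has mean zero. Its second moment does not depend on $z^1$ and is at most $\frac{16}{15}\sigma^2(\varepsilon^2+\beta^2)\le(\varepsilon^2+\beta^2)/2$. On an unlabeled sample, the ratio is $1+\varepsilon f_\theta(z)\sin x$.

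For nonzero $\theta,\theta'$, we have $\mathbb Ef_\theta f_{\theta'}=q\mathbf1\{\theta=\theta'\}$. Hence the $\chi^2$ divergence of the uniform mixture of the null data laws from the alternative data law satisfies

$$
\chi^2\le\frac1M\exp\Big(\frac q2\big[\varepsilon^2(N+\ell)+\beta^2\ell\big]\Big)\le\frac{e^{D/2}}{2^D-1}.
$$

By (12), the total variation distance is at most $0.01$ when $c$ is small. This proves the second claim. ∎

### D.2 Proof of Proposition 5

Take $q=1$, $\lambda=\lambda(1)$ and $\varepsilon=\lambda/\sqrt n$. Draw $\theta$ uniformly from the nonzero vectors. Let $L_\theta$ be the likelihood ratio of the unlabeled data relative to $p_0$, and let $\pi=L/\sum_\theta L_\theta$ be the posterior.

For small $c$, we have $\mathbb E_0L_\theta^2\le e^{N\varepsilon^2/2}\le e^{D/2}$. Since $D\ge C\log n$,

$$
\mathbb E|\pi|=\frac{\mathbb E_0|L|}{M}\le\sqrt{e^{D/2}/M}\le\frac1n.
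$$

Consider $T_\theta=\sum_if_\theta(Z_i)\sin\tilde X_i$. Given the unlabeled data, the $Z_i$ and the generated copies, $\theta$ still has law $\pi$. For $i\ne j$, the vector $Z_i^1+Z_j^1$ is uniform and independent of $\pi$. Cauchy–Schwarz and Parseval's identity give

$$
\mathbb ET_\theta^2\le n+\sum_{i\ne j}\mathbb E\Big|\sum_\vartheta\pi_\vartheta(-1)^{\vartheta\cdot(Z_i^1+Z_j^1)}\Big|\le n+n^2\,\mathbb E|\pi|\le2n.
$$

Some fixed $\theta$ therefore satisfies $\mathbb E_\theta T_\theta^2\le2n$.

With perfect copies, $T_\theta$ has mean $\lambda\sigma^2\sqrt n$ and variance at most $n$. Thresholding at half this mean shows that the total variation distance is at least $1-12/(\lambda^2\sigma^4)\ge0.99$. ∎

### D.3 Computational cost

Take $q=1$, $\beta=1/4$, $\varepsilon=c/\sqrt D$ and $n=\lceil16\lambda^2/\varepsilon^2\rceil$. Then $\gamma(\mathcal P)\le2c$. For small $\delta$ and $c$, Theorem 1 gives a rule that distinguishes $R$ from every $R_\theta$ with constant advantage, using $O(D)$ samples.

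Given a pair $(z,b)$ with $b\in\{\pm1\}$, draw $(x,y)$ from the density

$$
g(x)g(y)\Big(1+\varepsilon\beta\sin x\sin y+\tfrac43b(\varepsilon\sin x+\beta\sin y)\Big),
$$

which is nonnegative. If $b$ equals $f_\theta(z)$ flipped with probability $1/8$, the resulting triple has law $R_\theta$. If $b$ is an independent fair sign, it has law $R$. A polynomial-time implementation of the rule would therefore distinguish noisy parities from random labels.
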